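# THE X-GREEDY ALGORITHM WITH WEAKNESS PARAMETERS FOR ORLICZ AND MORE GENERAL NORMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $M$ be a smooth Orlicz function. We show that the X-Greedy Algorithm with weakness parameters $t_n>1$ converges for all structured dictionaries, in all $M$-sums of finite-dimensional smooth spaces with the Luxemburg norm, if and only if $M$ satisfies the $\Delta_2$-condition at zero and $\sum(t_n-1)<\infty$. Sufficiency follows from a theorem on smooth, uniformly monotone finite-dimensional decompositions with an exchange property. The exchange property cannot be omitted.

## 1. Introduction

Temlyakov's book [T1] and survey [T2] describe greedy approximation and its history. In Hilbert space the Pure Greedy Algorithm converges for every dictionary. Weak convergence is due to Huber [H] and norm convergence to Jones [J]. Versions allowing computational errors are treated in [GL].

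The X-Greedy Algorithm (XGA) is the Banach space version in which each step subtracts a best one-term approximation. Livshits [L1] constructed a smooth space in which it can diverge. Weak convergence in certain uniformly convex spaces was established in [DKSTW], and the Haar system of $L_p(0,1)$ was studied in [L2] and [DOSZ].

The closest earlier result is due to Causey, Dilworth, Gogyan and Kutzarova [CDGK, Theorem 1]. They allow the $n$th step to miss the best error by a factor $t_n>1$. Assuming $\sum(t_n^p-1)<1$, they prove norm convergence for structured dictionaries in $\ell_p$-sums, $1<p<\infty$, of finite-dimensional smooth spaces. Their argument depends on the additivity of the $p$th power of the norm, and they ask about other norms, in particular Orlicz norms [CDGK, Remark 1]. We know of no earlier answer.

Here additivity is replaced by two geometric conditions, uniform monotonicity and an exchange property. For smooth decompositions with these properties, $\sum(t_n-1)<\infty$ implies convergence for a class of dictionaries containing the structured ones (Theorem 1). The idea of comparing a step with its projections comes from [CDGK]. The new ingredient is a concave function, built from the unit ball, which controls the tails of the residuals.

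We then show that the assumptions are sharp in three respects.

- When all finite-dimensional smooth summands are allowed, we obtain necessary and sufficient conditions for smooth Orlicz sums and for variable exponent sums (Theorems 2 and 3).
- Without the exchange property, convergence can fail for any prescribed $(t_n)$, even if the norm used to form the sum is uniformly convex and uniformly smooth (Theorem 4).
- For regular sequences $(t_n)$, summability is already necessary for blockings of $\ell_p$ itself when $p\ne2$ (Theorem 5). This is false for $p=2$.

## 2. Definitions and main result

All spaces are real. A *dictionary* is a set $D\subset X$ with dense linear span. Write $\mathbb RD=\{\lambda d:\lambda\in\mathbb R,\ d\in D\}$ and $\sigma_1(x)=\operatorname{dist}(x,\mathbb RD)$. Fix numbers $t_n>1$, $n\ge1$. The algorithm is that of [CDGK]: a *run* is a sequence $(x_n)_{n\ge0}$ with $x_n-x_{n+1}\in\mathbb RD$ such that

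(i) $\|x_{n+1}\|\le\frac12\|x_n\|$ when $\sigma_1(x_n)=0$;

(ii) $\|x_{n+1}\|\le\min\{\|x_n\|,\,t_{n+1}\sigma_1(x_n)\}$ when $\sigma_1(x_n)>0$.

The XGA is the case $\|x_{n+1}\|=\sigma_1(x_n)$. The algorithm *converges* for $D$ if every run tends to zero in norm, and *diverges* otherwise.

Let $(F_k)_{k\ge1}$ be a Schauder decomposition of $X$ into nonzero finite-dimensional spaces. Denote the component of $x$ in $F_k$ by $x(k)$. Let $P_k$ be the natural projection onto $X_k=F_1+\dots+F_k$, and let $Q_k=I-P_k$.

A dictionary is *structured* if $D\subset\bigcup_kX_k$ and $P_k(D)\subset\mathbb RD$ for all $k$. Taking $D_k=D\cap X_k$, this is equivalent to conditions (a)–(c) of [CDGK]. A dictionary is *weakly structured* if $P_k(D)\subset\overline{\mathbb RD}$ for infinitely many $k$. Its elements may then have infinite support.

We consider three properties of the decomposition.

**(S)** *Smoothness.* Each $X_k$ is smooth.

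**(U)** *Uniform monotonicity.* For every $\varepsilon>0$ there is $\delta(\varepsilon)\in(0,\frac12]$ such that, for all $k$,
$$\|x\|\le1,\quad \|P_kx\|\ge1-\delta(\varepsilon)\quad\Longrightarrow\quad\|Q_kx\|\le\varepsilon .$$

**(E)** *Exchange.* For all $k$ and all $x,y$ in the unit ball,
$$\min\{\|P_kx+Q_ky\|,\ \|P_ky+Q_kx\|\}\le1 .$$

Property (E) is akin to the independence condition of additive utility theory [D]. Property (U) implies $\|P_k\|=1$, since $\|x\|\le1<\|P_kx\|$ would force $Q_kx=0$.

**Theorem 1.** *Suppose that $(F_k)$ satisfies (S), (U) and (E), and that $D$ is weakly structured. If $x_n-x_{n+1}\in\mathbb RD$ for all $n$ and*
$$\sum_n\big(\|x_{n+1}\|-\sigma_1(x_n)\big)<\infty,\tag{1}$$
*then $\|x_n\|\to0$. In particular, the algorithm converges whenever $\sum(t_n-1)<\infty$.*

**Proof.** The norms in a run are nonincreasing. If (i) applies infinitely often, they tend to zero. Otherwise the terms of (1) are eventually at most $(t_{n+1}-1)\|x_0\|$. So it suffices to prove the first assertion.

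Put $\rho_n=\|x_n\|$. We have $\sigma_1(x_n)\le\min\{\rho_n,\rho_{n+1}\}$. By (1) and telescoping, $\sum(\rho_n-\sigma_1(x_n))<\infty$, and hence $\sum|\rho_{n+1}-\rho_n|<\infty$. Suppose that $\lim\rho_n>0$. After discarding finitely many terms, the numbers
$$\eta_n=2^{-n}+\frac{\rho_n-\sigma_1(x_n)+|\rho_{n+1}-\rho_n|}{\rho_n}$$
are well defined, positive and summable.

Let $\varepsilon=\frac12\delta(\frac12)$ and $\delta=\delta(\varepsilon)$. Choose $N$ with $\sum_{n\ge N}\eta_n\le\varepsilon\delta/8$. Then choose $k$ with $P_k(D)\subset\overline{\mathbb RD}$ and $\|P_kx_N\|\ge(1-\delta)\rho_N$. Write $a_n=P_kx_n/\rho_n$ and $b_n=Q_kx_n/\rho_n$. By the definition of $\sigma_1$,
$$\|a_n+y+b_n\|\ge\sigma_1(x_n)/\rho_n\ge1-\eta_n\qquad(y\in P_k(\mathbb RD)).\tag{2}$$
For $y=P_k(x_{n+1}-x_n)/\rho_n$ we have $a_n+y=(\rho_{n+1}/\rho_n)a_{n+1}$. Since $\|a_{n+1}\|\le1$, the first inequality in (2) gives
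$$\|a_{n+1}+b_n\|\ge1-\eta_n.\tag{3}$$

Fix a unit vector $e\in F_{k+1}$. For $a$ in the unit ball of $X_k$, define
$$g(a)=\max\{s\ge0:\|a+se\|\le1\}.$$
Then $g$ is concave, $1-\|a\|\le g(a)\le2$, and $\|a+g(a)e\|=1$. By (U), $g(a)\le\varepsilon$ whenever $\|a\|\ge1-\delta$.

*Claim.* Let $n\ge N$ and $g(a_n)\le2\varepsilon$. Suppose that $a\in X_k$ satisfies $\|a+b_n\|\ge1-\eta_n$, and that $\tilde a=(1+4\eta_n)a$ lies in the unit ball. Then $g(\tilde a)\le g(a_n)$.

Indeed, $\|a_n\|\ge1-2\varepsilon$, so $\|b_n\|\le\frac12$ by (U). Since $s\mapsto\|sa+b_n\|$ is convex and $0<\eta_n<\frac14$,
$$\|\tilde a+b_n\|\ge1-\eta_n+4\eta_n\big(\tfrac12-\eta_n\big)>1 .$$
Apply (E) to $a_n+b_n$ and $\tilde a+g(\tilde a)e$. It yields $\|a_n+g(\tilde a)e\|\le1$, which proves the claim.

We next show by induction that
$$g(a_n)\le\varepsilon+\frac8\delta\sum_{j=N}^{n-1}\eta_j\le2\varepsilon\qquad(n\ge N).\tag{4}$$
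This holds for $n=N$. Assume it for $n$. If $\|a_{n+1}\|\ge1-\delta$, then $g(a_{n+1})\le\varepsilon$. Otherwise $(1+\delta)a_{n+1}$ lies in the unit ball. As $4\eta_n\le\delta$, the claim, (3) and concavity give
$$g(a_n)\ge g\big((1+4\eta_n)a_{n+1}\big)\ge\Big(1-\frac{4\eta_n}\delta\Big)g(a_{n+1})\ge g(a_{n+1})-\frac{8\eta_n}\delta .$$
This proves (4).

Pass to a subsequence along which $a_n\to a$ and $g(a_n)\to s\le\frac12$. Then $\|a+se\|=1$. The norming functional $f$ of $a+se$ in $X_{k+1}$ satisfies $f(a)\ge\frac12$. Since $P_k(D)$ spans $X_k$, $f$ does not vanish on $P_k(D)$. By (S), there is $y\in P_k(\mathbb RD)$ with $\|a+y+se\|<1$. Choose $s'>s$ with $\|a+y+s'e\|<1$. For large $n$ in the subsequence,
$$\|(1+4\eta_n)(a_n+y)+s'e\|\le1\quad\text{and}\quad g(a_n)<s'.$$
Thus $(1+4\eta_n)(a_n+y)$ lies in the unit ball, and its $g$-value exceeds $g(a_n)$. In view of (2) and (4), this contradicts the claim. $\square$

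**Remark 1.** Condition (1) does not require decreasing norms. By telescoping, it also holds if every step achieves a fixed positive fraction of the best decrease $\|x_n\|-\sigma_1(x_n)$.

By a *smooth Orlicz function* we mean a convex $C^1$ function $M$ on $[0,\infty)$ with $M(0)=M'(0)=0$ and $M(s)>0$ for $s>0$. Given such functions $M_k$ and finite-dimensional spaces $F_k$, put
$$\Phi(x)=\sum_kM_k(\|x(k)\|).$$
The *$(M_k)$-sum* of the $F_k$ consists of those $x$ with $\Phi(x/\rho)<\infty$ for all $\rho>0$. It carries the Luxemburg norm $\|x\|=\inf\{\rho>0:\Phi(x/\rho)\le1\}$; see [LT, Chapter 4].

**Corollary 1.** *Let the $F_k$ be finite-dimensional and smooth, and let the $M_k$ be smooth Orlicz functions. Suppose that, for some $q<\infty$ and all $k$,*
$$sM_k'(s)\le qM_k(s)\quad\text{whenever }M_k(s)\le1.\tag{5}$$
*If $\sum(t_n-1)<\infty$, the algorithm converges in the $(M_k)$-sum for every weakly structured dictionary.*

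**Proof.** The convex function $\Phi$ is differentiable on each $X_k$, and the unit ball is $\{\Phi\le1\}$. This gives (S). Property (E) follows from
$$\Phi(P_kx+Q_ky)+\Phi(P_ky+Q_kx)=\Phi(x)+\Phi(y).$$
By (5), $M_k(\lambda s)\ge\lambda^qM_k(s)$ when $0\le\lambda\le1$ and $M_k(s)\le1$. Since $\Phi=1$ on the unit sphere, $\Phi(x)\ge\|x\|^q$ on the unit ball. There we obtain $\|P_kx\|^q+\|Q_kx\|^q\le\Phi(x)\le1$, which gives (U). $\square$

Condition (5) holds for $M_k(s)=s^{p_k}$ with $1<p_k\le q$. It also holds for $M_k=M$ if $M$ satisfies the *$\Delta_2$-condition at zero*, $\limsup_{s\to0}M(2s)/M(s)<\infty$, because $sM'(s)\le M(2s)$.

**Remark 2.** Theorem 1 also covers the completion of the iterated sums $X_{k+1}=X_k\oplus_{p_k}F_{k+1}$, with smooth $F_k$ and $1<p_k\le q$. For fixed $Q_kx$, the norm of $x$ is an increasing function of $\|P_kx\|$, so (E) holds. Minkowski's inequality and induction give $\|P_kx\|^q+\|Q_kx\|^q\le\|x\|^q$, so (U) holds.

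The first part of the next result extends [CDGK, Corollary 2].

**Corollary 2.** *Let $M$ be a smooth Orlicz function satisfying $\Delta_2$ at zero, and let $\sum(t_n-1)<\infty$. The algorithm converges in $\ell_M$ for the indicators of the dyadic intervals of $\mathbb N$. It also converges in $\ell_M(\mathbb N^m)$ for the dictionary of all elementary tensors in that space.*

**Proof.** Apply Corollary 1 with one-dimensional summands. In the first case use the projections $P_{2^k}$. In the second, enumerate $\mathbb N^m$ so that the cubes $\{1,\dots,k\}^m$ are initial segments. $\square$

## 3. Necessity of the assumptions

Let $Z$ have a 1-unconditional basis $(e_k)$, whose projections we also denote by $P_k$. The space $(\sum F_k)_Z$ has norm $\|x\|=\|\sum_k\|x(k)\|e_k\|_Z$. The following lemma turns certain paths in $Z$ into runs.

**Lemma 1.** *Let $(\alpha^n)_{n\ge0}$ be nonnegative vectors in $Z$ with nonincreasing norms and $\inf\|\alpha^n\|>0$. Suppose that each $\alpha^{n+1}-\alpha^n$ is finitely supported and that, for each $k$, $\alpha_k^n=0$ for all large $n$. Put $\alpha^{-1}=\alpha^0$ and*
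$$s_n=\inf\{\|\alpha^n+sP_k(\alpha^m-\alpha^n)\|:\ k\ge1,\ 0\le s\le1,\ m=n\pm1\}.\tag{6}$$
*If $\|\alpha^{n+1}\|<t_{n+1}s_n$ for all $n$, then the algorithm diverges for a structured dictionary in some $(\sum F_k)_Z$ with finite-dimensional smooth $F_k$.*

We call the vectors in (6) *forward* if $m=n+1$ and *backward* if $m=n-1$.

**Proof.** Let $c_k$ be the largest $c\in\{0,\dots,k\}$ with $\alpha^0_k=\dots=\alpha_k^{c+1}$, or $0$ if there is none. Then $c_k\to\infty$. Choose $N_k>c_k$ with $\alpha_k^n=0$ for $n\ge N_k$. Put $\kappa_n=\|\alpha^{n+1}\|/(t_{n+1}s_n)<1$. Let $F_k=\ell_{q_k}^{N_k+1}$, with unit vectors $f_0,\dots,f_{N_k}$, where $q_k>1$ is so close to $1$ that
$$\|z\|_{q_k}\ge\kappa_n\|z\|_1\qquad(z\in F_k,\ n\le N_k).\tag{7}$$

Define $x_n(k)=\alpha^n_kf_{\max(n,c_k)}$, reading terms with coefficient zero as zero. Then $\|x_n\|=\|\alpha^n\|$. The difference $y_m=x_m-x_{m-1}$ satisfies
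$$y_m(k)=0\quad(m\le c_k),\qquad y_m(k)=\alpha_k^mf_m-\alpha_k^{m-1}f_{m-1}\quad(m>c_k).$$
In particular, $y_m$ is finitely supported. Let $D$ consist of all nonzero $P_ky_m$ and, in each $F_k$, the vectors $f_{N_k}$ and $f_j-f_{N_k}$ for $j<N_k$. This is a structured dictionary.

Fix $n$, $d\in D$ and $\lambda\in\mathbb R$. We claim that one of the vectors $\beta$ in (6) satisfies
$$\|(x_n+\lambda d)(l)\|_1\ge\beta_l\quad\text{for all }l.\tag{8}$$
Suppose $d=P_ky_{n+1}$, and let $s$ be the point of $[0,1]$ nearest to $\lambda$. For $l\le k$ with $c_l\le n$, the left side of (8) equals
$$|1-\lambda|\alpha_l^n+|\lambda|\alpha_l^{n+1}\ge(1-s)\alpha_l^n+s\alpha_l^{n+1}.$$
For $c_l>n$ we have $d(l)=0$ and $\alpha_l^{n+1}=\alpha_l^n$. So (8) holds with a forward vector. The case $d=P_ky_n$ is the same, with $-\lambda$ in place of $\lambda$ and a backward vector.

For every other $d$ we can take $\beta=\alpha^n$, because $d(l)$ either is disjoint from $x_n(l)$ or has coordinate sum zero. This is clear for the added vectors. If $m\notin\{n,n+1\}$ and the supports of $y_m(l)$ and $x_n(l)$ meet, then $m-1=c_l>n$, and so $\alpha^m_l=\alpha^{m-1}_l$. This proves (8).

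Since $\beta_l=0$ when $N_l<n$, (7) and (8) give
$$\sigma_1(x_n)\ge\kappa_ns_n=\|x_{n+1}\|/t_{n+1}.$$
Hence $(x_n)$ is a run that does not tend to zero. $\square$

**Theorem 2.** *Suppose that each plane $\operatorname{span}\{e_j,e_{j+1}\}$ in $Z$ is smooth and that $\sum(t_n-1)=\infty$. Then the algorithm diverges for a structured dictionary in some $(\sum F_k)_Z$ with finite-dimensional smooth $F_k$.*

**Proof.** Let $\Gamma_j$ be the arc of nonnegative unit vectors in the $j$th plane, running from $e_j/\|e_j\|$ to $e_{j+1}/\|e_{j+1}\|$. It has finite length, and the $j$th coordinate is nonincreasing along it. Write $\omega^*$ for the norming functional of $\omega\in\Gamma_j$ in this plane. Uniformly on $\Gamma_j$,
$$0\le1-\omega^*(\xi)\le(\omega^*-\xi^*)(\omega-\xi)=o(\|\omega-\xi\|).$$
Also $\sum_n\min\{c,1-1/t_n\}=\infty$ for each $c>0$. We can therefore choose points $\omega_0,\omega_1,\dots$ that traverse $\Gamma_1,\Gamma_2,\dots$ in turn, each in finitely many steps and including its endpoints, so that
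$$h_n:=\|\omega_n-\omega_{n-1}\|<\tfrac12(1-1/t_n),\qquad\sum_n\big(1-\omega_n^*(\omega_{n-1})\big)\le\tfrac12 .$$
Here $\omega_n^*$ is taken in the plane of the $n$th step. Set $\rho_0=1$, $\rho_n=\rho_{n-1}\omega_n^*(\omega_{n-1})$ and $\alpha^n=\rho_n\omega_n$. The $\rho_n$ are nonincreasing and at least $\frac12$.

Let the $n$th step lie on $\Gamma_j$. A backward vector with $k\le j$ dominates $\alpha^n$ coordinatewise. On a backward vector with $k>j$, the functional $\omega_n^*$ takes the value $\rho_n$. So all backward vectors have norm at least $\rho_n$. Forward vectors have norm at least
$$\rho_n-\|\alpha^{n+1}-\alpha^n\|\ge\rho_n(1-2h_{n+1})>\rho_{n+1}/t_{n+1}.$$
Lemma 1 applies. $\square$

**Theorem 3.** *Let $M$ be a smooth Orlicz function. The following are equivalent.*

*(a) The algorithm converges for every structured dictionary in every $M$-sum of finite-dimensional smooth spaces.*

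*(b) $M$ satisfies $\Delta_2$ at zero and $\sum(t_n-1)<\infty$.*

*The same holds for the sums given by $M_k(s)=s^{p_k}$, $1<p_k<\infty$, with $\sup p_k<\infty$ in place of $\Delta_2$.*

**Proof.** Corollary 1 gives sufficiency, and Theorem 2 shows that summability is necessary. Suppose that $\Delta_2$ fails, respectively that $\sup p_k=\infty$. We construct a divergent run for arbitrary $(F_k)$ and $(t_n)$.

For each $\eta>0$ there are finitely supported unit vectors $w$, supported arbitrarily far out, with $\Phi(w/(1+\eta))\le\frac12$. In the variable exponent case, take a unit vector of $F_k$ with $p_k$ large. In the Orlicz case we use the standard flat vectors. The ratio $M((1+\eta)s)/M(s)$ is unbounded near zero, so we can choose $s>0$ and an integer $L$ with
$$M((1+\eta)s)\ge4M(s),\qquad\tfrac14\le LM(s)\le\tfrac12 .$$
A vector $u$ with exactly $L$ nonzero components, each of norm $s$, satisfies $\Phi(u)\le\frac12$ and $(1+\eta)\|u\|\ge1$. Take $w=u/\|u\|$.

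Choose $r_0>r_1>\dots>1$ with $r_n\le t_{n+1}$. By the above, there are successive finitely supported vectors $u_n$ with $\|u_n\|=r_n$ and $\Phi(u_{n+1}/r_n)\le\frac12$. Let $x_n=u_n+u_{n+1}$. Then $\|x_{n+1}\|\le r_n\le\|x_n\|$.

Let $D$ consist of a basis of each $F_k$ and all nonzero vectors $P_k(u_m-u_{m+2})$. The support of an element of $D$ meets the support of at most one of $u_n,u_{n+1}$. Hence $\sigma_1(x_n)\ge1$, and $(x_n)$ is a run with $\|x_n\|>1$. $\square$

**Remark 3.** For $M(s)=s^p$, sufficiency of summability already follows from [CDGK] by discarding initial steps. The new assertion in that case is necessity.

The next theorem shows that the question about general norms has a negative answer.

**Theorem 4.** *Let $1<p,r<\infty$, $p\ne r$, and let $Z$ have the uniformly convex and uniformly smooth norm*
$$\|\alpha\|=\Big[\Big(\sum_{k\text{ odd}}|\alpha_k|^p\Big)^{r/p}+\Big(\sum_{k\text{ even}}|\alpha_k|^p\Big)^{r/p}\Big]^{1/r}.$$
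*For every sequence $t_n>1$ there are finite-dimensional smooth $F_k$ such that $(\sum F_k)_Z$ satisfies (S) and (U), but the algorithm diverges for a structured dictionary.*

**Proof.** Property (S) is clear for any smooth summands. Property (U) follows from the uniform convexity of $Z$ and the inequality $\|\frac12(\alpha+P_k\alpha)\|\ge\|P_k\alpha\|$.

For $S\in(0,\infty)^2$ put $\Psi(S)=(S_1^{r/p}+S_2^{r/p})^{1/r}$. The direction of $\nabla\Psi$ is constant on rays. Since $r\ne p$, distinct points of a level curve have nonparallel tangents.

We first describe a motion of vectors $A_i\in[0,\infty)^2$, $i\ge1$, with sum $S$. Initially $A_i=2^{-i}(1,1)$. At the start of stage $j$, $A_i$ will be zero for $i<j$ and strictly positive for $i\ge j$.

Given a small $\eta>0$, there is a piecewise smooth path $(A(\tau),B(\tau))$, $0\le\tau\le1$, in $(0,\infty)^4$ from $(A_j,A_{j+1})$ to $(\eta A_j,A_{j+1}+(1-\eta)A_j)$ such that
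$$\nabla\Psi(T)\cdot A'=\nabla\Psi(T)\cdot B'=0,\qquad T(\tau):=A(\tau)+B(\tau)+\sum_{i\ge j+2}A_i .\tag{9}$$
Here the $A_i$ have their values at the start of the stage. To construct the path, choose $\tilde S\ne S$ on the level curve through $S$. Write $(1-\eta)A_j=v+\tilde v$, where $v$ and $\tilde v$ are tangent to this curve at $S$ and $\tilde S$ respectively. Repeat the following cycle $R$ times:

1. Transfer $v/R$ from $A$ to $B$ at constant speed.
2. Vary $A$ alone so that $T$ follows the level curve to $\tilde S$.
3. Transfer $\tilde v/R$ from $A$ to $B$ at constant speed.
4. Vary $A$ alone so that $T$ returns along the curve to $S$.

Each move satisfies (9). If $\tilde S$ is close to $S$ and $R$ is then chosen large, the path stays close to the segment joining its endpoints. Hence it stays in $(0,\infty)^4$.

For a small $\zeta>0$, the actual motion in stage $j$ is given by
$$A_j'=A'-\zeta\tau T',\qquad A_{j+1}'=B',\qquad A_{j+2}'=-\zeta T,$$
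with all other $A_i$ fixed. These three vectors remain strictly positive, and $S(\tau)=(1-\zeta\tau)T(\tau)$. By (9), for some $\gamma_j>0$,
$$\nabla\Psi(S)\cdot A_j'=\nabla\Psi(S)\cdot A_{j+1}'=0,\qquad\frac d{d\tau}\Psi(S)\le-\gamma_j .\tag{10}$$
End the stage with a *deletion step*, which replaces $A_j$ by zero. Taking $\eta$ and then $\zeta$ small, we make the total decrease of $\Psi(S)$ during the stage less than $2^{-j-1}$. Thus $\Psi(S)>\frac12$ throughout all stages.

Now split $\mathbb N$ into successive intervals $I_i$ of lengths $2L_i$. For $k\in I_i$, let $\alpha_k=(A_{i,1}/L_i)^{1/p}$ if $k$ is odd, and $\alpha_k=(A_{i,2}/L_i)^{1/p}$ if $k$ is even. Then $\|\alpha\|=\Psi(S)$. Let $\alpha^*$ be the norming functional of $\alpha$, and put $k_j=\max I_{j+1}$.

During stage $j$, each complete odd–even pair in $I_j\cup I_{j+1}$ contributes zero to $\alpha^*(\alpha')$, by (10). A single coordinate contributes at most $C_j/\min(L_j,L_{j+1})$ in modulus, with $C_j$ independent of the $L_i$. So we can choose the $L_i$ such that, in every stage,
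$$|\alpha^*(P_k\alpha')|\le\gamma_j/2\qquad(k\le k_j).$$

Sample stage $j$ on a uniform partition of mesh $h$. The functional $\alpha^*$ is continuous in $\tau$ and $\alpha'$ is bounded. Hence, for small $h$, any sample $\alpha$ and its successor $\beta$ satisfy
$$|\alpha^*(P_k(\beta-\alpha))|,\ |\beta^*(P_k(\beta-\alpha))|\le\gamma_jh\quad(k\le k_j),\qquad\beta^*(\alpha-\beta)\ge0.\tag{11}$$
Each sampled step lowers the norm by at least $\gamma_jh$. For small $h$, so does the deletion step. List the samples of all stages in order as $(\alpha^n)$.

We check that every vector in (6) has norm at least $\|\alpha^{n+1}\|$. Consider first the vectors associated with a sampled step of stage $j$.

- For $k\le k_j$, their norms are at least $\|\alpha^n\|-\gamma_jh\ge\|\alpha^{n+1}\|$, by (11).
- Coordinates beyond $k_j$ do not increase during the stage. So a backward vector with $k>k_j$ dominates the corresponding vector with $k=k_j$.
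- A forward vector with $k>k_j$ dominates $(1-s)\alpha^n+s\alpha^{n+1}$. This has norm at least $\|\alpha^{n+1}\|$, by the last inequality in (11).

For a deletion step, the forward vectors dominate $\alpha^{n+1}$ and the backward vectors dominate $\alpha^n$. Thus $s_n\ge\|\alpha^{n+1}\|$ for all $n$, and Lemma 1 applies. $\square$

## 4. The spaces $\ell_p$

The summands in Lemma 1 are allowed to approach $\ell_1$-spaces. For regular parameters, summability remains necessary without this freedom.

**Theorem 5.** *Let $1<p<\infty$, $p\ne2$. Suppose that $\epsilon_n=t_n-1$ is nonincreasing and that $\lim\epsilon_{2n}/\epsilon_n$ exists. The algorithm converges for every blocking $\ell_p=(\sum\ell_p^{N_k})_{\ell_p}$ and every dictionary structured with respect to it if and only if $\sum\epsilon_n<\infty$.*

**Proof.** Sufficiency is contained in Corollary 1. Suppose that $\sum\epsilon_n=\infty$. By Cauchy condensation, the limit in the statement is at least $\frac12$. Hence $\epsilon_n\le K\epsilon_{2n}$ for some $K\ge2$, and $n^{1+\kappa}\epsilon_n\to\infty$ for every $\kappa>0$. Put
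$$\theta=\min(1,p-1),\qquad\kappa=\tfrac12\min\big(\theta,\,|\tfrac1p-\tfrac12|\big),\qquad\delta_n=\min(c\epsilon_n,1/n),$$
where $c>0$ will be fixed at the end. The $\delta_n$ are nonincreasing and satisfy $\delta_n\le K\delta_{2n}$. Condensation gives $\sum\delta_n=\infty$. We work at times $n\ge n_0$, with $n_0$ large enough that, in particular,
$$n^{-1-\kappa}\le\delta_n\le1/n.$$
Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $p$ and $K$.

*Two inequalities.* Write $p'=p/(p-1)$, $Jx=(|x_i|^{p-1}\operatorname{sgn}x_i)$, and
$$G(x,y)=\|x\|^p-\inf_s\|x-sy\|^p.$$
Coordinatewise convexity gives $|x_i-sy_i|^p\ge|x_i|^p-ps(Jx)_iy_i$. If $y$ has a coordinate of modulus at least $\nu>0$ outside the support of $x$, that coordinate adds at least $|s|^p\nu^p$. Optimizing in $s$ gives
$$G(x,y)\lesssim\big(|\langle Jx,y\rangle|/\nu\big)^{p'}.\tag{12}$$
Suppose instead that $p>2$, and that on two coordinates $x$ equals $(h,h)$ and $y$ equals $(\nu,-\nu)$, with $h>0$ and $\nu\ne0$. Then $|h+s\nu|^p+|h-s\nu|^p\ge2h^p+ph^{p-2}s^2\nu^2$ gives
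$$G(x,y)\lesssim|\langle Jx,y\rangle|^2/(h^{p-2}\nu^2).\tag{13}$$

*The residuals.* Let $\chi(s)=(1-|s|)_+$ and $w(s)=\min\{1,(3-|s|)_+\}$. Let $u_n$ be the normalization in $\ell_p$ of $(\chi(\log_2n-j))_{j\ge1}$. Then $\|u_n-u_m\|\lesssim|\ln(n/m)|$, and $u_n,u_m$ are disjoint unless $\frac14<n/m<4$.

Put $h_i=i^{-(1+2\kappa)/p}$ and $\nu_i=h_i\,i^{-1/\max(p,2)}$. Define two-dimensional vectors
$$z_i(n)=\big(H_i(n)+V_i(n),\,H_i(n)-V_i(n)\big),$$
where
$$V_i(n)=(-1)^n\nu_i\chi(\sqrt n-i),\qquad
H_i(n)=\begin{cases}h_i\,w(\sqrt n-i),&p<2,\\ h_i\big(1-w(\sqrt n-i)\big)\,w\big(\ln(n/i^2)\big),&p>2.\end{cases}$$
In both cases $z_i(n)=0$ unless $|\ln(n/i^2)|<3$.

For $k\ge1$ let
$$\alpha_k(n)=\chi\Big(k-1-\sum_{l=n_0+1}^n\delta_l\Big),\qquad T_k=\{n\ge n_0:\alpha_k(n)>0\}.$$
Each $T_k$ is finite and nonempty, and $\sum_k\alpha_k(n)=1$. Let $I_k$ be the set of integers within $\frac12$ of some $\sqrt m$, $m\in T_k$. Let $T_k'$ be the set of $n\ge n_0$ within a factor $30$ of some element of $T_k$. With $(g_n)$ the unit vectors of another copy of $\ell_p$, set
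$$v_k(n)=\alpha_k(n)u_n\ \oplus\ (z_i(n))_{i\in I_k}\ \oplus\ \mathbf 1_{T_k'}(n)\,\delta_n^{1/p}g_n .$$
The first two parts vanish unless $n$ is within a factor $25$ of an element of $T_k$. So $v_k(n)=0$ for $n\notin T_k'$, and for fixed $k$ only finitely many coordinates are used. Let $F_k$ be the $\ell_p$-space on a separate copy of these coordinates, together with one unused coordinate.

Put $v(n)=(v_k(n))_k$. Since $\delta_l\le1/l$, each $n$ belongs to $O(1)$ of the sets $T_k'$. Therefore $\frac12\le\|v(n)\|\lesssim1$.

*First-order estimates.* Fix $k$, $n\ge n_0$ and $m>n_0$. Let $\Delta$ denote the increment from time $m-1$ to time $m$. Call $(n,m)$ *exceptional* if
$$m\in T_k,\qquad\tfrac15<n/m<5,\qquad|\sqrt n-\sqrt m|>4.$$
We claim that
$$|\langle Jv_k(n),\Delta v_k\rangle|\lesssim\begin{cases}1/m&\text{if $(n,m)$ is exceptional},\\ \delta_m&\text{otherwise.}\end{cases}\tag{14}$$

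The third part of $v_k$ contributes $O(\delta_m)$. With $H=H_i(n)$ and $V=V_i(n)$, the vector $z_i$ contributes
$$[J(H+V)+J(H-V)]\,\Delta H_i+[J(H+V)-J(H-V)]\,\Delta V_i .$$
Only indices $i\asymp\sqrt m$ matter, and for them $h_i^p\asymp m^{-1/2-\kappa}$. The factor $w(\sqrt m-i)$ changes by $O(m^{-1/2})$ for $O(1)$ indices. The logarithmic factor changes by $O(1/m)$ for $O(\sqrt m)$ indices. So the first terms sum to $O(m^{-1-\kappa})$.

Next, $\Delta V_i\ne0$ for only $O(1)$ indices, and the second bracket vanishes unless $V\ne0$. If $V\ne0$, then $H=h_i$ for $p<2$ and $H=0$ for $p>2$. The second term is accordingly $O(h_i^{p-2}\nu_i^2)$ or $O(\nu_i^p)$. Both are $O(h_i^p/i)=O(m^{-1-\kappa})$.

Since $|\Delta\alpha_k|\le\delta_m$, we conclude that
$$|\langle Jv_k(n),\Delta v_k\rangle|\lesssim\delta_m+\alpha_k(m)|\langle Ju_n,\Delta u\rangle| .$$
The last term is always $O(1/m)$, and it vanishes unless $m\in T_k$ and $\frac15<n/m<5$. If $|\sqrt n-\sqrt m|\le4$, then $u_n$ is within $O(m^{-1/2})$ of both $u_m$ and $u_{m-1}$. The map $J$ is $\theta$-Hölder from the unit ball to $\ell_{p'}$, and
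$$\langle Ju_{m-1},\Delta u\rangle\le0\le\langle Ju_m,\Delta u\rangle.$$
Hence $|\langle Ju_n,\Delta u\rangle|\lesssim m^{-1-\theta/2}\le\delta_m$ in this case. This proves (14).

By convexity and (14) with $n=m-1$ and $n=m$, we have $|\Delta\|v_k\|^p|\lesssim\delta_m$. Therefore
$$\lambda_m:=\|v(m)\|/\|v(m-1)\|=1+O(\delta_m).$$
Put $x_n=v(n)/\|v(n)\|$ and $y_m=v(m)-\lambda_mv(m-1)$. Then $x_m-x_{m-1}$ is a multiple of $y_m$, and (14) remains true with $y_m(k)$ in place of $\Delta v_k$.

*The available decrease.* We show that
$$G(v_k(n),y_m(k))\lesssim\delta_n.\tag{15}$$
We may assume that the two supports meet. Then $n\asymp m$, so $\delta_n\asymp\delta_m$. If $m-1$ and $m$ are not both in $T_k'$, then $y_m(k)$ is a multiple of a single $g_l$, and (15) is immediate. Otherwise $y_m(k)$ has a coordinate of modulus $\gtrsim\delta_m^{1/p}$ outside the support of $v_k(n)$, at $g_m$ or at $g_{m-1}$. For nonexceptional pairs, (15) now follows from (12) and (14).

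For an exceptional pair, choose $i\in I_k$ with $|i-\sqrt m|\le\frac12$. Then $|\sqrt n-i|>3$, and the alternating signs give $|V_i(m)-\lambda_mV_i(m-1)|\ge\nu_i/2$.

If $p<2$, then $z_i(n)=0$. Using (12) and $2\kappa\le\frac1p-\frac12$, we get
$$G\lesssim(m\nu_i)^{-p'}\asymp m^{-(3p/4-1/2-\kappa)/(p-1)}\le m^{-1-\kappa}.$$
If $p>2$, then $z_i(n)=(h_i,h_i)$ and $H_i(m)=H_i(m-1)=0$. Using (13) and $2\kappa\le\frac12-\frac1p$, we get
$$G\lesssim m^{-2}h_i^{2-p}\nu_i^{-2}\asymp m^{-3/2+\kappa+1/p}\le m^{-1-\kappa}.$$
This proves (15).

*The dictionary.* Let $D$ contain all nonzero $P_ky_m$. In each $F_k$, add the unused coordinate vector $e_*$ and the vectors $e_*+\eta_ke$, where $e$ runs over the other coordinate vectors and $\eta_k^{p'}=\min_{n\in T_k'}\delta_n$. Then $D$ is structured.

By (12), each added vector $d$ satisfies $G(v(n),d)\lesssim\delta_n$. By (15), the same holds for $d=P_ky_m$, since $v(n)$ has $O(1)$ nonzero components. Thus
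$$\sigma_1(x_n)\ge\sigma_1(x_n)^p\ge1-C\delta_n,$$
with $C$ independent of $c$ and $n_0$. Take $c=1/(2C)$ and $n_0\ge2C$. Then $1/\sigma_1(x_n)\le1+2C\delta_n\le t_n$. Since $(t_n)$ is nonincreasing, $(x_{n_0+j})_{j\ge0}$ is a run consisting of unit vectors. $\square$

**Remark 4.** The case $p=2$ must be excluded. In Hilbert space, $t_n-1=o(1/n)$ suffices for every dictionary, by the method of Jones [J]; compare [GL].

Indeed, normalize $D$ and suppose that a run does not tend to zero. Put $r_n=\sup_{d\in D}|\langle x_n,d\rangle|$. Since (ii) eventually applies,
$$r_n^2=\|x_n\|^2-\sigma_1(x_n)^2\le\|x_n\|^2-\|x_{n+1}\|^2+o(1/n).$$
It follows that $x_n\to0$ weakly, $\sum_{j<n}r_j=O(\sqrt n)$ and $\liminf nr_n^2=0$. Monotonicity of the norms gives $\|x_j-x_{j+1}\|\le2r_j$, so
$$\|x_n\|^2\le\langle x_n,x_0\rangle+2r_n\sum_{j<n}r_j .$$
The right side has lower limit zero, a contradiction.

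Thus $t_n=1+1/(n\ln(n+1))$ guarantees convergence in $\ell_2$, but permits divergence for a structured dictionary in a suitable blocking of every other $\ell_p$, $1<p<\infty$. We do not know whether Theorem 5 holds for all nonincreasing $(t_n)$.
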